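# Sharp Branch and D-FACTS Thresholds for Moving Target Defense Against Sparse Attacks on DC State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving target defense (MTD) exposes false data injection attacks by perturbing branch susceptances. On a grid with $N$ buses, it can expose every attack built from the former susceptances only if there are at least $2(N-1)$ branches. We determine how far this requirement falls when the attacker can corrupt only a limited number of meters.

In the noiseless, fully measured DC model, let $d$ be the least number of branches whose readings a stealthy attack must alter. We maximize $d$ over all networks and MTDs with at most $\rho N$ branches, at most $\kappa N$ of them perturbed, for fixed $\rho<2$, fixed $\kappa$ and large $N$. The optimum is bounded if $\rho<3/2$ or $\kappa<1$. For $\kappa>1$, it is $\Theta(\log N)$ when $3/2\le\rho<\rho^*$ and $\Theta(N)$ when $\rho>\rho^*$, where $\rho^*=\max\{8/5,(7-2\kappa)/3\}$. For $\kappa=1$, it is $\Theta\big((N^{s-2}\log N)^{1/(s-1)}\big)$ when $2-1/s\le\rho<2-1/(s+1)$, for each integer $s\ge2$. For planar networks with any number of perturbed branches, it is $\Theta((2-\rho)^{-2})$ as $\rho$ approaches 2.

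## I. Introduction

Power system operators screen meter readings with a residual test known as bad data detection (BDD). Liu, Ning and Reiter [2] showed that an attacker who knows the measurement matrix can mount false data injection (FDI) attacks that leave the residual unchanged. The usual measure of the effort required is the *security index*, the size of the sparsest such attack [3], [4].

Moving target defense (MTD) makes the attacker's knowledge obsolete by changing branch susceptances with distributed flexible AC transmission system (D-FACTS) devices [5], [6]. Zhang *et al.* [1] studied the *stealthy attack space*, which consists of the old attacks that still pass BDD. They call an MTD *complete* when this space is zero. For a grid with $n+1$ buses, they showed that completeness needs at least $2n$ branches and at least $n$ perturbed branches (see also [7]). Only three of the 41 test systems they examined have that many branches.

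Later work has addressed this obstacle in several ways. Liu and Wu [8] gave placements that maximize the rank of the combined measurement matrix. Li *et al.* [9] and Sun *et al.* [10] used spanning trees of perturbed branches against attacks chosen without reference to the perturbation values. Xu *et al.* [11] optimized principal angles to handle noise, and Wang *et al.* [12] combined several successive perturbations. To our knowledge, this literature does not determine how large the security index can be made when a single MTD leaves a nonzero stealthy attack space.

This is the relevant quantity for the resource-limited attacker whom [1] considers in its threat model and simulations. If every remaining attack needs more meters than the attacker controls, an incomplete MTD gives the same guarantee as a complete one. We therefore ask how many branches and devices can be saved. With $N=n+1$ buses, $l$ branches and $k$ perturbed branches, our contributions in the noiseless, fully measured DC model are as follows.

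- First, if $5l\le(8-\delta)N$ or $3l+2k\le(7-\delta)N$ for a fixed $\delta>0$, every MTD on a large network leaves a stealthy attack on $O(\log N)$ branches.
- Second, both bounds are sharp. For any budget strictly above both, with $k/N$ strictly above 1, we construct networks in which every stealthy attack alters a constant fraction of the branches. Thus the coefficient 2 of [1] becomes exactly $8/5$.
- Third, with only one device per bus, we find the exact order of the best index for every fixed $l/N<2$, including its logarithmic factor. It is always sublinear.
- Finally, for planar networks the coefficient 2 cannot be lowered. With $(2-\delta)N$ branches, $\delta\le1/3$ and $N$ large, the best index is $\Theta(\delta^{-2})$.

Several ideas come from coding theory. Logarithmic distance bounds from graphs of weight-two words appear in [13], [14], and linear distance from expansion in [15]. Polynomial distance laws for turbo-like codes [16], [17] and short dependencies in sparse matrices [18] are the closest precedents for the third result. Its counting step is related to the gap-covering method of [19]. The planar upper bound follows the separator idea of [20], and the planar lower bound uses a specialization argument as in [21]. What we add are the thresholds for MTD and their matching constructions. The upper bounds allow arbitrary bus degrees and arbitrary perturbation values.

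Section II gives the model and Section III states the problem. Section IV contains the results, Section V illustrates them, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Threat Model

We write $S(\cdot)$ for the column span of a matrix. Logarithms are natural.

### A. System model

The network is a connected graph with a set $\mathcal N$ of $N=n+1$ buses and a set $\mathcal L$ of $l$ branches. Parallel branches are allowed and loops are not. We assume $l\le2N$ throughout.

Let $\mathbf A$ be the branch-bus incidence matrix and $\mathbf D$ the nonsingular diagonal susceptance matrix. Every injection and both ends of every branch are metered, without noise. The measurements are

$$\mathbf z=\mathbf H\boldsymbol\theta,\qquad \mathbf H=\begin{bmatrix}\mathbf A^T\mathbf D\mathbf A\\ \mathbf D\mathbf A\\ -\mathbf D\mathbf A\end{bmatrix}.$$

We take phase angles modulo a common constant, which is equivalent to fixing a reference bus.

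### B. Threat model

As in [1], the attacker injects a vector $\mathbf a=\mathbf H\mathbf c$ built from the former measurement matrix. The *weight* of $\mathbf a$ is the number of branches whose flow readings it alters. An attack of weight $w$ corrupts between $2w$ and $4w$ meters. The attacker may choose any meters, but the weight is limited.

Like completeness, our guarantee covers the worst choice of $\mathbf c$. It therefore holds even if $\mathbf c$ is chosen with leaked or correctly guessed perturbation values.

## III. Problem Statement

### A. MTD and its security index

An MTD multiplies the susceptance of each branch $e$ by a ratio $\lambda_e>0$, which gives a new matrix $\mathbf H'$. The set of *perturbed* branches is $\mathcal L_d=\{e:\lambda_e\ne1\}$, and $k=|\mathcal L_d|$. The stealthy attack space is $\mathcal A_s=S(\mathbf H)\cap S(\mathbf H')$. Its dimension is at least $2n-l$ [1].

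**Definition 3.1.** *The security index $d$ of an MTD is the least weight of a nonzero vector in $\mathcal A_s$. For a complete MTD, $d=\infty$.*

The equation $\mathbf H\mathbf c=\mathbf H'\mathbf c'$ holds exactly when $c_i-c_j=\lambda_e(c_i'-c_j')$ on every branch $e=(i,j)$. Put

$$u_i=(x_i,y_i)=(c_i-c_i',\,c_i'),\qquad \phi_e(x,y)=x-(\lambda_e-1)y.$$

The condition becomes

$$(\mathbf Mu)_e:=\phi_e(u_i)-\phi_e(u_j)=0\quad\text{for all }e=(i,j).\tag{1}$$

We call a map $u:\mathcal N\to\mathbb R^2$ satisfying (1) a *solution*. The corresponding attack alters branch $(i,j)$ exactly when $u_i\ne u_j$. Hence $d$ is the least number of such branches over all nonconstant solutions.

### B. Problem statement

Fix $1\le\rho<2$ and $\kappa>0$. Let $d_N^*(\rho,\kappa)$ be the largest index over all networks and MTDs with $N$ buses, $l\le\rho N$ and $k\le\kappa N$. For large $N$, none of these MTDs is complete, so $d_N^*<2N$. Without MTD the index is at most 3, because some bus has degree at most 3. We seek the order of growth of $d_N^*$.

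## IV. Analysis of MTD Against Sparse FDI Attacks

### A. Attacks that no MTD can remove

We begin with the budgets for which the index stays bounded.

**Proposition 4.1.** *For every network and every MTD:*

- *if $3N-2l\ge4$, then $d<4N/(3N-2l-1)$;*
- *if $k\le N-2$, then $d\le2l/(N-k)$.*

The proof is in Appendix A.

An unbounded index thus needs about $3N/2$ branches and $N$ devices. An index that grows faster than $\log N$ needs more.

**Theorem 4.2.** *For each $\delta>0$ there is a constant $C_\delta$ such that the following holds for all large $N$. If*

$$5l\le(8-\delta)N\qquad\text{or}\qquad 3l+2k\le(7-\delta)N,$$

*then $d\le C_\delta\log N$, whatever the topology, the placement and the ratios.*

The proof is in Appendix B.

To see where $8/5$ comes from, suppose that $a$ buses have degree 3 and the others degree 4. A bus of degree 3 has two unknowns, so it offers two independent local changes that each violate at most two equations of (1). If $2a$ substantially exceeds $l$, a few such changes can be combined so that all violations cancel. Avoiding this requires roughly $2a\le l$, and $2l=4N-a$ then gives $5l\ge8N$. The general proof must also handle buses of low degree and repeated ratios, whose effects can cascade through the network.

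### B. Networks that attain the thresholds

**Theorem 4.3.** *Suppose that $\rho<2$, $\kappa>1$, $5\rho>8$ and $3\rho+2\kappa>7$. There is $\alpha>0$ such that, for all large $N$, some network and placement with $l\le\rho N$ and $k\le\kappa N$ satisfy*

$$d\ge\alpha N.$$

*The network has no parallel branches and has maximum degree 4. The bound holds for every choice of ratios in which perturbed branches with a common bus have different ratios.*

The proof is in Appendix C.

Near $\rho=8/5$, the stealthy attack space of these networks has dimension at least about $0.4N$, yet it contains no sparse attack. Because the degree is bounded, a fixed finite set of D-FACTS settings is enough.

**Remark 4.1.** A complete MTD also identifies the attack [1]. The same holds here for attacks of weight below $d/2$. Two such attacks with the same residual differ by a vector of $\mathcal A_s$ of weight below $d$, so they are equal.

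### C. MTD with one device per bus

The condition $\kappa>1$ cannot be dropped from Theorem 4.3. At the device count required in [1], the index passes through infinitely many regimes.

**Theorem 4.4.** *Let $s\ge2$ be an integer and let $2-\frac1s\le\rho<2-\frac1{s+1}$. Then*

$$d_N^*(\rho,1)=\Theta\Big(\big(N^{s-2}\log N\big)^{1/(s-1)}\Big).$$

*The lower bound is attained with exactly $n$ perturbed branches whose ratios are algebraically independent over $\mathbb Q$.*

The proof is in Appendices D and E.

Ratios drawn independently and uniformly from $[0.8,1.2]$ are algebraically independent with probability one. For $5/3<\rho<7/4$, the best index with $n$ devices has order $\sqrt{N\log N}$. Any fixed positive fraction of additional devices raises the best index to order $N$.

### D. Planar networks

The preceding constructions are expanders. Transmission networks are often close to planar, so we treat the planar case separately.

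**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Fix $0<\delta\le1/3$ and let $N$ be large. Over all planar networks with $l\le(2-\delta)N$ and all MTDs on them, the largest index lies between $\delta^{-2}/9$ and $C\delta^{-2}$.*

The proof is in Appendix F.

For planar networks this strengthens the branch condition of [1]. About $2N$ branches are needed even to make the index grow with $N$.

### E. Summary and discussion

**Corollary 4.6.** *Let $\rho^*(\kappa)=\max\{8/5,(7-2\kappa)/3\}$. For fixed $1\le\rho<2$ and $\kappa>0$, the order of $d_N^*(\rho,\kappa)$ is as follows.*

| Devices | Branches | Best index |
|---|---|---|
| $\kappa<1$ | any $\rho$ | $\Theta(1)$ |
| any $\kappa$ | $\rho<3/2$ | $\Theta(1)$ |
| $\kappa=1$ | $2-\frac1s\le\rho<2-\frac1{s+1}$, $s\ge2$ | $\Theta\big((N^{s-2}\log N)^{1/(s-1)}\big)$ |
| $\kappa>1$ | $3/2\le\rho<\rho^*(\kappa)$ | $\Theta(\log N)$ |
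| $\kappa>1$ | $\rho>\rho^*(\kappa)$ | $\Theta(N)$ |

*Proof.* The first two rows follow from Proposition 4.1, the third is Theorem 4.4, and the last follows from Theorem 4.3. In the fourth row, Theorem 4.2 gives the upper bound and Theorem 4.4 with $\rho=3/2$ gives the lower bound. ∎

The table omits only the boundary $\rho=\rho^*(\kappa)$ with $\kappa>1$, which we leave open. The upper bounds apply to every network within the budget, although the attack they provide may depend on the ratios. The lower bounds apply to designed topologies. We have not optimized the constants, and we make no claim about detection rates under noise.

## V. Illustrative Examples

The following numbers are consequences of the proofs. No simulation is involved.

**A nonplanar family.** Taking $m=10$ and $t=2$ in Appendix C gives $l/N=171/106\approx1.613$ and $k/N=117/106\approx1.104$. The index of this family is linear in $N$. By Theorem 4.2, every family with $l/N\le1.59$ has index $O(\log N)$, even if all its branches are perturbed.

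**A planar family.** Appendix F gives explicit lattice networks with a parameter $L$. With all branches perturbed by algebraically independent ratios, they have the following guarantees.

| $L$ | 2 | 3 | 4 | 9 |
|---|---|---|---|---|
| Limit of $l/N$ | $5/3$ | $1.75$ | $1.8$ | $1.9$ |
| Index without MTD, at most | 3 | 3 | 3 | 3 |
| Index with MTD, at least | 7 | 17 | 31 | 161 |

## VI. Conclusion

In the noiseless, fully measured DC model, we determined the order of the best security index of an incomplete MTD for all fixed branch and device budgets off one boundary curve. Protection against all attacks below a constant fraction of the meters becomes possible at $8/5$ branches per bus. With only one device per bus, or on planar networks, the coefficient 2 required for completeness remains necessary for such protection.

## Appendix A: Preliminaries and Proof of Proposition 4.1

For $U\subseteq\mathcal N$, let $\operatorname{vol}(U)$ be the sum of the degrees in $U$, and let $\operatorname{inc}(U)$ be the number of branches with an end in $U$. The volume of a map $u$ is that of its support. Since $2(N-1)\le\operatorname{vol}(\mathcal N)\le4N$, a set of volume $o(N)$ is a proper subset when $N$ is large.

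A *block* is a component of the graph $(\mathcal N,\mathcal L\setminus\mathcal L_d)$. There are at least $N-l+k$ blocks. The equations of the unperturbed branches say exactly that $x$ is constant on each block.

We use four facts.

**(F1)** A nonzero solution supported in $U\ne\mathcal N$ is nonconstant, so it gives $d\le\operatorname{inc}(U)\le\operatorname{vol}(U)$. By counting unknowns, such a solution exists if $\operatorname{inc}(U)<2|U|$.

**(F2)** If $(\mathcal N,\mathcal L_d)$ has $h\ge2$ components, then $d\le2l/h$. To see this, take $x=0$ and let $y$ be the indicator of a component of least volume.

**(F3)** Attaching a new bus by one perturbed and one unperturbed branch does not decrease $d$. Indeed, functionals $\phi_e$ with different ratios are independent. A solution that is constant on the old buses therefore has the same value at the new one.

**(F4)** Suppose that the network has *expansion* $\xi$, meaning that at least $\xi|X|$ branches leave each set $X$ with $|X|\le N/2$. Suppose also that every nonzero solution that vanishes somewhere is nonzero on more than $w$ buses. Then $d\ge\xi\min\{N/2,w\}$.

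To prove (F4), note that the altered branches are those joining different level sets of $u$. If no level set has more than $N/2$ buses, there are at least $\xi N/2$ of them. Otherwise subtract the majority value from $u$. The support then has size between $w$ and $N/2$, and every branch leaving it is altered.

We also need a standard ball-growing bound.

**Lemma A.1.** *Let $0<\varepsilon<1$. A multigraph, with loops allowed, that has $m\ge1$ edges and at most $(1-\varepsilon)m$ vertices contains a subgraph with more edges than vertices and at most $6+4\varepsilon^{-1}\log m$ edges.*

*Proof.* Discard isolated vertices and grow balls $B_0\subseteq B_1\subseteq\cdots$ around any vertex. Let $m_i$ count the edges with an end in $B_i$. Stop when fewer than $\varepsilon m_i$ edges leave $B_i$. If we do not stop at $i\ge1$, then $m_{i-1}\le(1-\varepsilon)m_i$. The final radius is therefore at most $1+\varepsilon^{-1}\log m$.

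Delete this ball with its incident edges and repeat. Fewer than $\varepsilon m$ edges in total leave their ball, so some ball spans more edges than it has vertices. Take two edges of that ball outside its breadth-first tree, together with the tree paths from their ends to the center. ∎

*Proof of Proposition 4.1.* The second claim follows from (F2), since $h\ge N-k$.

For the first, put $\Delta=3N-2l$ and $\tau=(\Delta-1)/N$. Define

$$\omega(X)=3|X|-\operatorname{vol}(X),\qquad f(X)=\omega(X)-\tau|X|.$$

Root a spanning tree. Working upward, let $U_v$ consist of $v$ and the sets $U_w$ of those children $w$ for which $f(U_w)>0$. The root's set and the rejected sets partition $\mathcal N$, and $f(\mathcal N)=1$. So the root's set has $f\ge1$, and hence $\omega\ge2$.

Choose a deepest $v$ with $f(U_v)>0$ and $\omega(U_v)\ge2$. Each child set included in $U_v$ has $\omega\le1$. Thus $\omega(U_v)\le2$ if $v$ is not the root, and $\omega(U_v)\le3$ if it is. In both cases $\tau|U_v|=\omega(U_v)-f(U_v)\le2$. Also $U_v\ne\mathcal N$, because $\omega(\mathcal N)\ge4$.

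Since $U_v$ is connected,

$$\operatorname{inc}(U_v)\le\operatorname{vol}(U_v)-(|U_v|-1)\le2|U_v|-1.$$

Now (F1) gives $d<4/\tau$. ∎

## Appendix B: Proof of Theorem 4.2

Fix $R\subseteq\mathcal L$. A *cell* is a set $K$ of buses together with a linear space $V_K$ of maps supported in $K$, such that $\mathbf Mu$ vanishes outside $R$ for all $u\in V_K$. We allow $|K|=1$ with $\dim V_K\in\{1,2\}$, and $|K|=2$ with $\dim V_K=3$. The *score* of a cell is $3\dim V_K+2$, that is, 5, 8 or 11.

**Lemma B.1.** *Let $0<\delta\le1$. If disjoint cells have total score at least $5|R|+\delta N$, there is a nonzero solution of volume $O_\delta(\log N)$.*

*Proof.* Put $\eta=\delta/66$ and $Q=4/\eta$. Discard the cells of volume above $Q$. There are at most $\eta N$ of them.

*Step 1: eliminate equations that can be repaired cheaply.* Let $T_0=0$ and $T_{j+1}=Q(1+T_j)$. Let $F_j$ be the set of $e\in R$ for which some map $u^e$ of volume at most $T_j$ has $\mathbf Mu^e$ equal to the unit vector at $e$. These sets increase with $j$, and $|R|\le2N$. Hence some $j\le2/\eta$ satisfies $|F_{j+1}\setminus F_j|\le\eta N$.

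Write $F=F_j$ and $T=T_{j+1}$, so that $T=O_\delta(1)$. Fix the maps $u^e$ for $e\in F$ and define

$$\pi u=u-\sum_{e\in F}(\mathbf Mu)_e\,u^e.$$

This linear map has three properties:

- $\mathbf M\pi u$ is $\mathbf Mu$ with its entries in $F$ set to zero;
- $\dim\ker\pi\le|F|$, because the kernel lies in the span of the $u^e$;
- $\pi u$ has volume at most $T$ for $u\in V_K$.

Let $C_K=\mathbf M\pi V_K$ and $z_K=\dim V_K-\dim C_K$. If some $u\in V_K$ has $\mathbf M\pi u=0$ and $\pi u\ne0$, we are done. So assume that the kernel of $\mathbf M\pi$ on each $V_K$ lies in $\ker\pi$.

In this proof, the weight of a vector is its number of nonzero entries. If $C_K$ contains a vector of weight one, the corresponding branch lies in $F_{j+1}\setminus F_j$ and has an end in $K$. Discard these cells too. There are at most $2\eta N$ of them. We have lost a score of at most $33\eta N=\delta N/2$. All sums below run over the remaining cells.

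*Step 2: a local inequality.* Let $g_K$ count the ends in $K$ of branches of $R\setminus F$. Let $t_K$ be the dimension of the span of the weight-two vectors of $C_K$. We claim that

$$2g_K+t_K+5z_K\ge3\dim V_K+2.\tag{2}$$

Put $b=\dim C_K$. If $b=0$, then $z_K=\dim V_K\ge1$ and (2) holds. Otherwise it suffices to prove $2g_K+t_K\ge3b+2$. The space $C_K$ is supported on at most $g_K$ coordinates and has no vector of weight one, so $g_K\ge b+1$.

- If $g_K=b+1$, then $C_K$ is a hyperplane in these coordinates. It is spanned by vectors of weight two, so $t_K=b$, as required.
- If $g_K\ge b+2$, then $2g_K\ge3b+2$ unless $b=3$ and $g_K=5$.
- If $b=3$ and $g_K=5$, then $z_K=0$ and one of the two buses of $K$ has at most two of the five ends. As $V_K$ is a three-dimensional subspace of $\mathbb R^4$, it contains a nonzero map supported at that bus. The image of this map has weight two, so $t_K\ge1$ and $2g_K+t_K\ge11$.

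*Step 3: find a short dependency.* Let $r=|R\setminus F|$ and $z=\sum z_K$. The cells are disjoint, so $z\le|F|$ and $\sum g_K\le2r$. Summing (2) gives

$$\sum t_K\ge r+5(|F|-z)+\delta N/2.$$

For each cell, choose $t_K$ independent weight-two vectors of $C_K$ and a preimage of each in $V_K$. Together with the local kernels, these preimages span a space of dimension $\sum t_K+z$. Its image under $\pi$ has dimension at least

$$\sum t_K+z-|F|\ge r+\delta N/2,$$

and it is spanned by the images of the chosen preimages.

We obtain independent maps $v_1,\dots,v_m$ with $r+\delta N/2\le m\le2N$. Each has volume at most $T$, and each $\mathbf Mv_i$ has exactly two nonzero entries, both in $R\setminus F$.

Regard these pairs of entries as the edges of a multigraph on $R\setminus F$. Lemma A.1 with $\varepsilon=\delta/4$ gives $O_\delta(\log N)$ vectors $\mathbf Mv_i$ that outnumber the coordinates on which they are supported. They are linearly dependent. The corresponding combination of the $v_i$ is a nonzero solution of volume $O_\delta(\log N)$. ∎

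*Proof of Theorem 4.2.* We may assume $\delta\le1$. If $5l\le(8-\delta)N$, take $R=\mathcal L$ and make each bus a cell of dimension 2. The total score is $8N\ge5l+\delta N$.

If $3l+2k\le(7-\delta)N$, take $R=\mathcal L_d$ and form cells from the blocks.

- A block with one bus is a cell of dimension 2, with score 8.
- A block with two buses is a cell of dimension 3, defined by equality of the two $x$-values, with score 11.
- In a larger block, each bus is a cell of dimension 1, defined by $x=0$, with score 5.

A block with $j$ buses contributes at least $4j+3$. The total score is therefore at least

$$4N+3(N-l+k)\ge5k+\delta N.$$

In both cases Lemma B.1 and (F1) complete the proof. ∎

## Appendix C: Proof of Theorem 4.3

*Step 1: the base network.* Let $m\ge1$ and $t\ge2$. Start with a ring of $8m+3t$ buses.

- Split the first $6m$ buses into consecutive pairs. The ring branch inside each pair is unperturbed. All other ring branches are perturbed.
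- Add $2m$ *hubs*. Join each hub to three of the first $6m$ buses by perturbed branches, and to one of the next $2m$ buses by an unperturbed branch. Use each of these $8m$ ring buses once.
- Call the last $3t$ ring buses $v_1,\dots,v_{3t}$. For $1\le i\le t$, join the *middle* bus $v_{t+i}$ to $v_i$ and $v_{2t+i}$ by unperturbed branches.
- Join the first and third ring buses by one more perturbed branch.

This graph is simple and connected, with degrees 3 and 4. Only middle buses meet two unperturbed branches. The numbers of buses, branches and perturbed branches are

$$N_0=10m+3t,\qquad l_0=16m+5t+1,\qquad k_0=11m+3t+1.$$

With $\tau=10m/N_0$, we have

$$\frac{l_0}{N_0}=\frac53-\frac\tau{15}+\frac1{N_0},\qquad \frac{k_0}{N_0}=1+\frac\tau{10}+\frac1{N_0}.$$

The hypotheses imply $\max\{0,25-15\rho\}<\min\{1,10\kappa-10\}$. Fix a rational $\tau$ strictly between these bounds and take $m,t$ large with this value of $\tau$. Then $l_0<\rho N_0$ and $k_0<\kappa N_0$.

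*Step 2: a random lift.* Replace each bus by $q$ copies. Replace each branch by an independent uniform perfect matching between the copies of its ends. Copies of perturbed branches are perturbed.

Amit and Linial [22] proved the following: for every connected graph with more edges than vertices, there is $\xi>0$ such that its random $q$-fold lift has expansion $\xi$ with probability tending to one. This applies to our base network.

Put $\varepsilon=1/(6N_0)$ and orient the base branches. A set $U$ of $j\le q$ buses is the tail of at most $4j$ lifted branches. Any $a$ specified ones among them all end in $U$ with probability at most $(j/q)^a$. So the probability that some set of $j$ buses spans at least $(1+\varepsilon)j$ branches is at most

$$\binom{N_0q}{j}2^{4j}(j/q)^{(1+\varepsilon)j}\le\big[16\mathrm eN_0(j/q)^\varepsilon\big]^j.$$

Choose $\beta>0$ with $16\mathrm eN_0\beta^\varepsilon\le1/2$. The sum over $1\le j\le\beta q$ tends to zero by dominated convergence. For large $q$, fix a lift with expansion $\xi$ in which every nonempty set $U$ of at most $\beta q$ buses spans fewer than $(1+\varepsilon)|U|$ branches.

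*Step 3: supports of solutions are dense.* Take any ratios as in the theorem, and a nonzero solution $u$ with support $U$. Call $e=(i,j)$ *active* if the common value $\phi_e(u_i)=\phi_e(u_j)$ is nonzero. Both ends of an active branch lie in $U$.

At a bus of $U$, all inactive branches have the same ratio. So at most one branch there is inactive, except that at a middle bus the inactive branches may be exactly its two unperturbed ones. Thus every bus of $U$ has active degree at least 2. Let $U_2$ consist of those with active degree exactly 2, and put $U_3=U\setminus U_2$.

The set $U_2$ contains no copy of a hub or of the first or third ring bus. At a middle bus in $U_2$, both unperturbed branches are inactive. Hence every active branch within $U_2$ lies above the path obtained by deleting the first bus from the ring. The lift of that path is a disjoint union of paths. Each component of the active graph on $U_2$ is therefore a path with fewer than $N_0$ buses, joined to $U_3$ by exactly two active branches.

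Let $\Sigma$ be the sum of the active degrees in $U_3$. Then $|U|\le\Sigma/3+N_0\Sigma/2\le N_0\Sigma$. The number of active branches is

$$|U|+\tfrac12(\Sigma-2|U_3|)\ge|U|+\Sigma/6\ge(1+\varepsilon)|U|.$$

Step 2 forces $|U|>\beta q$, and (F4) gives $d\ge\xi\beta q$.

For general $N$, take $q=\lfloor N/N_0\rfloor$ and add the remaining buses by (F3), attaching them to distinct buses of degree 3. The strict inequalities of Step 1 absorb the additional branches. ∎

## Appendix D: Proof of the Upper Bound in Theorem 4.4

Put $\delta=2-\frac1{s+1}-\rho>0$ and $\Psi=(N^{s-2}\log N)^{1/(s-1)}$. For a large constant $B=B(s,\delta)$, define two scales

$$L_1=B\Psi,\qquad L_2=L_1/\log N.$$

Then $B\le L_2\le L_1=o(N)$. We show that $d=O(L_1)$.

Let $h$ be the number of components of $(\mathcal N,\mathcal L_d)$. By (F2), we may assume $h<N/L_1$. Fix a rooted spanning forest of this graph. It has $N-h$ edges. Since $k\le N$, at most $h$ perturbed branches lie outside it.

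Let $\sigma(U)$ be the number of perturbed branches with an end in $U$, minus $|U|$. We have the following criterion:

$$\text{if }U\text{ contains more than }\sigma(U)\text{ blocks, it supports a nonzero solution.}\tag{3}$$

Indeed, take one unknown $y_i$ for each bus of $U$ and one unknown $x$-value for each block inside $U$. Only the $|U|+\sigma(U)$ perturbed branches meeting $U$ impose equations.

By (3) and (F1), we may assume $\sigma\ge0$ on all sets of volume at most $2L_1$. The function $\sigma$ is submodular, so

$$\sigma(U\cup X)\le\sigma(U)+\sigma(X)\quad\text{whenever }\operatorname{vol}(X)\le2L_1.\tag{4}$$

*Step 1: cut the forest.* For each $L\in\{L_1,L_2\}$, we mark at most $12N/L$ buses and partition the rest into at most $17N/L$ *segments*, each with volume at most $2L$ and $\sigma\le1$.

Work upward in the forest. Whenever a bus and its remaining descendants have volume above $L$, mark that bus and set all of them aside. This marks at most $4N/L$ buses. Next mark the ends of the perturbed branches outside the forest, which number at most $2N/L$. Finally, close the marked set under lowest common ancestors. This at most doubles its size.

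Delete only the marked buses from the original forest. Each remaining component has volume at most $L$. It has at most one marked parent and, by the closure, at most one marked child. Hence it has $\sigma\le1$, with equality only if it has a marked child.

At most $12N/L$ components have a marked child, and each of these becomes a segment. Merge the other components greedily into segments of volume at most $2L$, all but one of volume at least $L$. This gives at most $4N/L+1$ further segments, each with $\sigma\le0$.

Call the segments for $L_1$ *coarse* and those for $L_2$ *fine*.

*Step 2: find many small blocks.* The number of blocks is at least

$$N-l+k\ge\Big(\frac1{s+1}+\delta\Big)N-h.$$

At most $N/(s+1)$ of them have more than $s$ buses. For large $B$, at least $\delta N-25N/B\ge\delta N/2$ blocks therefore have at most $s$ buses and avoid the marks of both scales.

List each such block as $(i_1,\dots,i_s)$, repeating buses if necessary. Classify it by the tuple of coarse segments containing $i_3,\dots,i_s$. For large $B$, some class has at least

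$$\frac{\delta N}2\Big(\frac{L_1}{17N}\Big)^{s-2}=\frac{\delta B^{s-1}}{2\cdot17^{s-2}}\cdot\frac N{L_2}\ge\frac{51N}{L_2}$$

blocks.

*Step 3: combine the blocks.* Form a multigraph on the fine segments. Each block of this class gives an edge joining the segments of $i_1$ and $i_2$. There are at most $17N/L_2$ vertices, and $\log N=o(N/L_2)$. We can therefore apply Lemma A.1 with $\varepsilon=1/2$ a total of $s-1$ times, deleting the selected edges after each application.

The union of the selected subgraphs has $t=O(\log N)$ vertices and at least $t+s-1$ edges. Let $U$ be the union of these $t$ fine segments and the at most $s-2$ coarse segments of the class. It contains at least $t+s-1$ blocks, while (4) gives $\sigma(U)\le t+s-2$. Its volume is at most $2tL_2+2sL_1=O(L_1)$. Now apply (3) and (F1). ∎

## Appendix E: Proof of the Lower Bound in Theorem 4.4

First let $N=sP$. Join the buses $1,\dots,N$ in a path of perturbed branches with algebraically independent ratios. Partition the buses uniformly at random into $P$ sets of size $s$. Connect each set by $s-1$ unperturbed branches, so that these sets are the blocks. Then $k=N-1$ and $l=(2-1/s)N-1$.

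For other $N$, add $r<s$ buses by (F3). This gives $k=N-1$ and $l=(2-1/s)N-1+r/s\le\rho N$. It therefore suffices to treat $N=sP$.

*Step 1: expansion.* Let $0<\xi\le1/(3s)$. Suppose that a set $X$ of $j\le N/2$ buses has fewer than $\xi j$ leaving branches. Its boundary on the path leaves at most $2(\mathrm eN/(\xi j))^{\xi j}$ possibilities for $X$.

Fewer than $\xi j$ blocks are split by $X$, so $X$ contains at least $b=\lceil(1-s\xi)j/s\rceil$ whole blocks. This requires $sb\le j$. For a given $X$, its probability is at most

$$\frac{\binom Pb\binom j{sb}}{\binom N{sb}}\le\Big(\frac{\mathrm e}{s\xi}\Big)^{s\xi j}\Big(\frac jN\Big)^{j/3}.$$

Here we used $\binom N{sb}\ge\binom Pb^s$, $\binom Pb\ge(N/j)^b$, $j-sb\le s\xi j$ and $(s-1)b\ge j/3$.

For small enough $\xi=\xi(s)$, the product of the two bounds is at most $2(j/N)^{j/4}$. Its sum over $1\le j\le N/2$ tends to zero. So the network has expansion $\xi$ with probability tending to one.

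*Step 2: no union of blocks is crowded.* Let $w=\lfloor\beta\Psi\rfloor$, with $\Psi$ as in Appendix D and $\beta>0$ small. For $p\ge1$, a set $X$ of $sp$ buses determines $sp+1$ gaps, namely the differences between consecutive elements of $X\cup\{0,N+1\}$. Call $X$ *crowded* if its $a=(s-1)p+1$ smallest gaps sum to at most $w$.

To count crowded sets, choose the positions of these gaps, their lengths, and the lengths of the other $p$ gaps. This gives at most $2^{sp+1}\binom wa\binom N{p-1}$ sets. Each is a union of blocks with probability $\binom Pp/\binom N{sp}$. Also

$$\frac{\binom wa\binom N{p-1}}{\binom N{sp}}=\binom{sp}{p-1}\frac{\binom wa}{\binom{N-p+1}a}\le2^{sp}\Big(\frac{2w}N\Big)^a.$$

The expected number of crowded unions of blocks is therefore at most

$$\sum_{p\ge1}2\cdot4^{sp}\frac{N^p}{p!}\Big(\frac{2w}N\Big)^{(s-1)p+1}\le\frac{4w}N\,N^{4^s(2\beta)^{s-1}}.$$

Since $w/N\le\beta(\log N/N)^{1/(s-1)}$, this tends to zero when $4^s(2\beta)^{s-1}<1/(s-1)$. Fix a partition that gives expansion $\xi$ and no crowded union of blocks.

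*Step 3: every solution has large support.* Let $u\ne0$ be a solution with support $U\ne\mathcal N$. Let $\lambda_i$ be the ratio of the path branch $(i,i+1)$, and put $\mu_i=1/(\lambda_i-1)$. Equation (1) reads

$$y_{i+1}-y_i=\mu_i(x_{i+1}-x_i).\tag{5}$$

If $x=0$, then $y$ is constant and hence zero. So $x$ is nonzero on some blocks, all of which lie in $U$.

Call a maximal interval of $U$ *interior* if it contains neither 1 nor $N$. Summing (5) over the path branches that meet an interior interval $I$ gives

$$\sum_{i\in I}\nu_ix_i=0,\qquad \nu_i=\mu_{i-1}-\mu_i.$$

The numbers $\nu_2,\dots,\nu_{N-1}$ are algebraically independent.

Form a matrix with a row for each interior interval $I$ and a column for each block $K$ on which $x\ne0$. Its entries are $\sum_{i\in I\cap K}\nu_i$, and its columns are dependent.

Suppose that the columns could be matched to distinct intervals that they meet. The corresponding minor would be a nonzero integer polynomial in the $\nu_i$: set one variable in each matched entry to 1 and all other variables to 0. By algebraic independence the minor would not vanish, a contradiction. Hall's theorem thus gives $p\ge1$ of these blocks that together meet at most $p-1$ interior intervals.

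Let $X$ be their union. Then $X\cup\{0,N+1\}$ is covered by at most $p+1$ maximal intervals of $U\cup\{0,N+1\}$. All but at most $p$ gaps of $X$ lie inside these intervals, and the gaps inside have total length at most $|U|$. As $X$ is not crowded, $|U|>w$. By (F4), $d\ge\xi w=\Omega(\Psi)$. ∎

## Appendix F: Proof of Theorem 4.5

*Upper bound.* By Lipton and Tarjan [23], there is an absolute constant $C_0$ such that, for $1\le r\le N$, every planar graph on $N$ vertices has a set of at most $C_0N/\sqrt r$ vertices whose removal leaves components with at most $r$ vertices each.

Take $r=\lceil(4C_0/\delta)^2\rceil$ and $N>r$. Each branch meets at most one of the components $U$, so

$$\sum_U\big(2|U|-\operatorname{inc}(U)\big)\ge2N-\delta N/2-l>0.$$

Some component has $\operatorname{inc}(U)<2|U|$, and (F1) gives $d<2r$.

*Lower bound.* Fix an integer $L\ge1$. Let $\Gamma$ be the $m\times m$ square grid with an added diagonal from $(i,j)$ to $(i+1,j+1)$ in every square with $i\equiv j\pmod L$. The network is the planar dual of $\Gamma$, with algebraically independent ratios on all branches. It has

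$$N=(1+1/L)m^2+O(m),\qquad l=(2+1/L)m^2+O(m).$$

Thus $l/N\to2-1/(L+1)$ as $m\to\infty$. We prove that $d\ge2L^2-1$.

First, every vertex set $X$ of $\Gamma$ with $1\le|X|<L^2$ spans at most $2|X|-2$ edges. Let $a$ and $b$ be its numbers of maximal horizontal and vertical runs. Then $X$ spans exactly $2|X|-a-b$ grid edges, and $|X|\le ab$.

A run of $j$ vertices contains at most $1+j/L$ lower ends of diagonals. No diagonal inside $X$ has its lower end in the top row or the rightmost column of $X$. The number of diagonals inside $X$ is therefore at most

$$\min\{a,b\}-1+|X|/L<\min\{a,b\}-1+\sqrt{|X|}\le a+b-1.$$

So it is at most $a+b-2$, which proves the claim.

Now take a nonzero stealthy attack and put $f_e=c_i'-c_j'$ for $e=(i,j)$. The support $F$ of $f$ is the set of altered branches. Both $(f_e)$ and $(\lambda_ef_e)$ are potential differences in the network, so both are circulations in $\Gamma$.

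Suppose that $F$ splits into two forests of $\Gamma$. Regard the two circulation conditions as a linear system in $(f_e)_{e\in F}$. Formally set $\lambda=0$ on one forest and $\lambda=1$ on the other. A forest carries no nonzero circulation, so this specialized system has only the zero solution. Some $|F|\times|F|$ minor is thus a nonzero integer polynomial in the ratios. Algebraic independence now forces $f=0$, a contradiction.

By Nash-Williams [24], an edge set splits into two forests exactly when each nonempty vertex set $X$ spans at most $2|X|-2$ of its edges. Hence some $X$ spans at least $2|X|-1$ edges of $F$. The claim gives $|X|\ge L^2$, so $|F|\ge2L^2-1$.

Finally, take $L=\lceil1/\delta\rceil-2$. Then $L\ge1/(3\delta)\ge1$ and $1/(L+1)>\delta$. To reach any large $N$, add $O(\sqrt N)$ buses by (F3), each joined to the two ends of an existing branch. The network remains planar, satisfies $l\le(2-\delta)N$, and has $d\ge L^2\ge\delta^{-2}/9$. ∎

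## References

[1] Z. Zhang, R. Deng, D. K. Y. Yau, P. Cheng, and J. Chen, "Analysis of moving target defense against false data injection attacks on power grid," *IEEE Trans. Inf. Forensics Security*, vol. 15, pp. 2320–2335, 2020. arXiv:1912.11372.

[2] Y. Liu, P. Ning, and M. K. Reiter, "False data injection attacks against state estimation in electric power grids," *ACM Trans. Inf. Syst. Security*, vol. 14, no. 1, 2011.

[3] H. Sandberg, A. Teixeira, and K. H. Johansson, "On security indices for state estimators in power networks," in *First Workshop on Secure Control Systems*, 2010.

[4] J. M. Hendrickx, K. H. Johansson, R. M. Jungers, H. Sandberg, and K. C. Sou, "Efficient computations of a security index for false data attacks in power networks," arXiv:1204.6174.

[5] K. L. Morrow, E. Heine, K. M. Rogers, R. B. Bobba, and T. J. Overbye, "Topology perturbation for detecting malicious data injection," in *Proc. HICSS*, 2012.

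[6] M. A. Rahman, E. Al-Shaer, and R. B. Bobba, "Moving target defense for hardening the security of the power system state estimation," in *Proc. ACM Workshop on Moving Target Defense*, 2014.

[7] C. Liu, J. Wu, C. Long, and D. Kundur, "Reactance perturbation for detecting and identifying FDI attacks in power system state estimation," *IEEE J. Sel. Topics Signal Process.*, 2018.

[8] B. Liu and H. Wu, "Optimal D-FACTS placement in moving target defense against false data injection attacks," *IEEE Trans. Smart Grid*, 2020.

[9] B. Li, G. Xiao, R. Lu, R. Deng, and H. Bao, "On feasibility and limitations of detecting false data injection attacks on power grid state estimation using D-FACTS devices," *IEEE Trans. Ind. Informat.*, 2020.

[10] K. Sun, I. Esnaola, and H. V. Poor, "Stealth attacks against moving target defense for smart grid," arXiv:2411.16024.

[11] W. Xu, I. M. Jaimoukha, and F. Teng, "Robust moving target defence against false data injection attacks in power grids," arXiv:2111.06346.

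[12] J. Wang, J. Tian, Y. Liu, X. Guan, D. Yang, and T. Liu, "Multi-stage moving target defense: A security-enhanced D-FACTS implementation approach," arXiv:2206.01051.

[13] A. Otmani, J.-P. Tillich, and I. Andriyanova, "On the minimum distance of generalized LDPC codes," in *Proc. IEEE ISIT*, 2007.

[14] I. Andriyanova and J.-P. Tillich, "Designing a good low-rate sparse-graph code," arXiv:1010.1911.

[15] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, 1996.

[16] N. Kahale and R. Urbanke, "On the minimum distance of parallel and serially concatenated codes," in *Proc. IEEE ISIT*, 1998.

[17] L. Bazzi, M. Mahdian, and D. A. Spielman, "The minimum distance of turbo-like codes," *IEEE Trans. Inf. Theory*, 2009.

[18] A. Naor and J. Verstraëte, "Parity check matrices and product representations of squares," *Combinatorica*, 2008.

[19] M. Khabbazian, "Asymptotically optimal distance-tail bounds for large-field RAA codes," manuscript, University of Alberta.

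[20] S. Bravyi, D. Poulin, and B. Terhal, "Tradeoffs for reliable quantum information storage in 2D systems," *Phys. Rev. Lett.*, 2010.

[21] W. Whiteley, "The union of matroids and the rigidity of frameworks," *SIAM J. Discrete Math.*, 1988.

[22] A. Amit and N. Linial, "Random lifts of graphs: Edge expansion," *Combin. Probab. Comput.*, 2006.

[23] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM J. Comput.*, 1980.

[24] C. St. J. A. Nash-Williams, "Decomposition of finite graphs into forests," *J. London Math. Soc.*, 1964.
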